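# How Much Can Merge Queries Recover? Bounds for Face-Value Equilibria with Quadratic Utilities and Uniform Intents

Claude

*Autonomous unpublished manuscript*

## Abstract

A user can try to offset the bias of a data source by adding ties to the ranking in her query. Aryal, Termehchy, and Winslett give a dynamic program for choosing such *merge queries*. We determine how much these queries can achieve in equilibrium. We assume a uniformly random intent over $n$ tuples, quadratic utilities, real-valued output positions, and a source that correctly takes queries at face value.

Let $B$ be the range of the biases and $G$ the sum of their pairwise absolute differences. We prove that every such equilibrium loses at least $(1-B/n)G-2n^2$ more than full disclosure does. For $1\le B\le n/512$, an $O(n\log n)$ algorithm attains excess loss at most $G$ in an $O(B^2)$-approximate equilibrium. For large $n$, the equilibrium can be made exact if at most a fixed fraction below one half of the tuples is biased and $B$ is at most a small multiple of $\sqrt n$. In that case the least excess loss is $(1+o(1))G$ whenever $G/n^2\to\infty$. For biases with two values, we also separate merge queries from relative rank constraints and prove a lower bound for sources that return lists.

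## 1 Introduction

A marketplace that earns more on some products has a reason to move them up in its results. A customer who knows this has a reason to reword her query, and the marketplace will take the rewording into account. Aryal, Termehchy, and Winslett [1] model this situation as a game. Their main tool for improving the user's utility is the *merge query*, which ties consecutive positions of a ranking and fits in one `ORDER BY` clause. Their Algorithm 4 chooses the ties by dynamic programming.

That computation assumes that the source reads a query at face value, so that tuples tied in positions 1 and 2 each have expected rank 1.5. In an equilibrium this reading must be correct, and no user may prefer the query of a user with another intent. We ask how well any algorithm can do under these two requirements.

**Example 1.1.** A catalog has one million products, and the source promotes a quarter of them by 100 positions. If the source knew the intent, no product would be off by more than 100 positions. By Corollary 3.2, every face-value equilibrium has a root-mean-square error above 4,090 positions. By Theorem 4.3, one such equilibrium has an error below 4,331.

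Our contributions, for uniform intents and quadratic utilities, are as follows. The first three assume real-valued output positions.

- We show that in a face-value equilibrium no intent gains much more than the best merge query gives to the *worst-off* intent. This yields a lower bound in terms of $G$ for every bias function. It covers randomized strategies and ties that depend on the intent (Section 3).
- We match the bound, including its leading constant, over a wide range of biases. The construction is an approximate equilibrium in general, and an exact one when a minority of the tuples has moderate bias (Section 4).
- For biases with two values, we show that relative rank constraints can have an excess loss smaller by a factor of order $n$ than face-value merge queries (Section 5.1).
- Suppose the source returns a list, breaks ties deterministically, and promotes a fixed fraction of the tuples by a large enough constant. We show that the user's loss in every face-value equilibrium is then $\Omega(n^3)$, the same order as for a random list (Section 5.2).

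## 2 Framework

### 2.1 Intents, Queries, and Utilities

**Intents.** There are $n\ge2$ tuples. As in [1, Example 5.7], the intent $\tau$ is a uniformly random total order. We write it as a vector of ranks and subtract $(n+1)/2$ from every rank. Put $S(L)=(L^3-L)/12$ and $S=S(n)$. Then $\sum_e\tau_e=0$ and $\|\tau\|^2=S$.

**Utilities.** Tuple $e$ has a commonly known bias $b_e\in\mathbb R$. For an interpretation $\beta$, the user loses $\|\tau-\beta\|^2$ and the source loses $\|\tau-\beta-b\|^2$. Until Section 5.2 we allow any $\beta\in\mathbb R^n$, as in the proof of [1, Theorem 4.6]. The source then answers a query $q$ with $\Phi_q-b$, where $\Phi_q=\mathbb E[\tau\mid q]$.

**Bias.** Define
$$B=\max_e b_e-\min_e b_e,\qquad G=\sum_{\{e,f\}}|b_e-b_f|\le Bn^2/4.$$
The *default intent* $\tau_0$ is a fixed order that lists the tuples by nonincreasing bias. A bias is *two-level* if it equals $\Delta>0$ on $k$ *promoted* tuples, $0<k<n$, and is zero elsewhere. In that case $G=k(n-k)\Delta$.

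**Queries.** A query $q$ is a ranking with ties, that is, an ordered partition of the tuples into *blocks*. A *cut* is a boundary between consecutive blocks. We write $e\prec_q f$ if the block of $e$ precedes that of $f$. The vector $m_q$ gives each tuple the middle rank of its block. We call $q$ a *merge query of* $\tau$ if $e\prec_q f$ implies $\tau_e<\tau_f$.

### 2.2 Equilibria of Interaction

**Definition 2.1.** A pair of possibly randomized strategies is an **$\varepsilon$-equilibrium** if

- the source responds optimally to its Bayesian posterior after every query that is used, and
- no intent can lower its expected loss by more than $\varepsilon$ by submitting another query.

An **equilibrium** has $\varepsilon=0$. An $\varepsilon$-equilibrium is **face-value** if $\Phi_q=m_q$ for every used query $q$.

In our constructions, the source treats every unused query as one fixed used query. Our lower bounds do not depend on how it treats them.

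**Excess loss.** Let
$$R=\mathbb E\|\tau-\Phi_q\|^2=S-\mathbb E\|\Phi_q\|^2 .$$
The source's expected loss is $R$, and the user's is $R+\|b\|^2$. Both therefore lose $R$ more than under full disclosure. Revealing nothing gives $R=S$.

**Value of a query.** Define $W(q)=\|m_q\|^2+2\langle b,m_q\rangle$. The query that ties all tuples has value zero.

**Lemma 2.2.** *For every query $q$,*
$$W(q)=S-\sum_{\text{blocks }Z}S(|Z|)+\sum_{e\prec_q f}(b_f-b_e).\tag{1}$$
*If the source answers with $m_q-b$, the loss of intent $\tau$ is*
$$\|\tau+b\|^2-W(q)+D(\tau,q),\tag{2}$$
*where $D(\tau,q)=0$ if $q$ is a merge query of $\tau$, and $D(\tau,q)\ge2$ otherwise. If $q$ is a merge query of some $\tau'$ with $\|\tau-\tau'\|_\infty\le s$, for an integer $s\ge1$, then $D(\tau,q)\le 2ns^2$.*

Intuitively, $W$ measures how attractive a query is to everyone, and $D$ is the cost of misreporting. All proofs are in Section 7.

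**Lemma 2.3.** *In a face-value $\varepsilon$-equilibrium, every intent submits only its own merge queries, and $R=S-\mathbb E\,W(q)$.*

Thus our lower bounds also cover algorithms that may start from a base query other than the intent.

## 3 Limits of Merge Queries

**Problem 1.** *Given $b$, find the least excess loss of a face-value equilibrium.*

Let $\mathrm{OPT}(\tau)$ be the largest value of a merge query of $\tau$. This is the merge optimization of [1, Section 5.2], with the intent as the base query and the utility evaluated at that intent. The query with no ties has average value $S$, so $\mathbb E\,\mathrm{OPT}(\tau)\ge S$. Optimizing each intent separately therefore promises no excess loss. The next result shows that an equilibrium holds all intents to a much lower common level.

Set $\eta(0)=2n^2$, and $\eta(\varepsilon)=8n^2+6n^{3/2}\sqrt\varepsilon$ for $\varepsilon>0$.

**Theorem 3.1.** *Let $b$ be any bias function and $0\le\varepsilon\le n^3$. In every face-value $\varepsilon$-equilibrium, the expected value of the query submitted by each intent is at most*
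$$\mathrm{OPT}(\tau_0)+\eta(\varepsilon).$$
*Moreover, $\mathrm{OPT}(\tau_0)=\min_\tau\mathrm{OPT}(\tau)$.*

Intuitively, a user whose intent agrees with the source's bias would like to imitate a user who agrees with it slightly less. Large blocks do not prevent this. They make misreporting across one cut more costly, but they leave proportionally fewer cuts. A chain of $n$ cheap imitations connects $\tau_0$ to every other intent.

**Corollary 3.2.** *For every $b$ and $0\le\varepsilon\le n^3$, every face-value $\varepsilon$-equilibrium satisfies*
$$R\ \ge\ \Big(1-\frac Bn\Big)G-\eta(\varepsilon).$$

**Tolerance.** Suppose $G=\Theta(n^2B)$, $B\to\infty$, and $B=o(n)$. The bound is then $(1-o(1))G$ for every $\varepsilon=o(nB^2)$. This range of $\varepsilon$ has the right order. Submitting the intent unchanged has $R=0$ and is an $(nB^2/4)$-equilibrium, since the avoidable part of its loss is at most $n$ times the variance of the biases.

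## 4 Reaching the Limit

**Problem 2.** *Find a strategy that attains the bounds of Section 3.*

By (2), if the values of all used queries lie in an interval of length $\varepsilon$, then no user gains more than $\varepsilon$ by imitating another. We therefore start from a coarse query and break ties until its value reaches a common target. The decision to stop depends only on what the query already says, so the face-value reading stays correct.

### 4.1 Two-Level Bias

**Baseline Algorithm.** For a two-level bias, an optimal merge query of $\tau_0$ has at most one block with several tuples. Start with all tuples tied. Split off the first or the last tuple of the remaining block, in a fixed sequence that ends at the cut positions of that optimal query. Stop as soon as the value is at least $\mathrm{OPT}(\tau_0)$.

**Proposition 4.1.** *For a two-level bias with $\Delta\le n$, the baseline algorithm gives a face-value $2n^2$-equilibrium in which every used query has value at least $\mathrm{OPT}(\tau_0)$.*

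**Example 4.2.** Let $k=n/2$ and $\Delta=\alpha n$, with $0<\alpha\le1/2$ fixed. By (1),
$$\mathrm{OPT}(\tau_0)=S-G+\max_{0\le i,j\le n/2}\big(\Delta ij-S(i+j)\big)=S-G+\Delta^3/3+O(n^2).$$
By Theorem 3.1 and Proposition 4.1, the best face-value $2n^2$-equilibrium has
$$1-R/S=(1+\alpha)(1-2\alpha)^2+o(1).$$

### 4.2 General Bias

**Efficient Algorithm.** Splitting a large block can overshoot the target by a large amount. Algorithm 1 therefore keeps blocks of geometrically decreasing sizes and moves to smaller ones as it approaches the target. Its last step cancels the overshoot by tying pairs of unbiased tuples. Put
$$\lambda=\lceil3B\rceil+21,\qquad L_i=2^i\lambda,\qquad \sigma(L)=L^2/4+LB,\qquad T=S-G.$$
Let $h\ge0$ be least with $S(L_h)>2G$, and let $N=L_0+\dots+L_h$.

> **Algorithm 1: Equal-Value Merge Query**
>
> **Input:** intent $\tau$, bias $b$. **Output:** a merge query $q$ of $\tau$.
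>
> 1. Let $q$ be the merge query of $\tau$ with $n-N$ singletons followed by blocks $Z_h,\dots,Z_0$ of sizes $L_h,\dots,L_0$.
> 2. For $i=h,\dots,1$: while $|Z_i|>1$ and $W(q)<T-\sigma(L_i)$, split the first tuple off $Z_i$.
> 3. While $|Z_0|>1$ and $W(q)<T$, split the first tuple off $Z_0$.
> 4. *(Exact version only.)* Among the position pairs $(1,2),(3,4),\dots$ within the first $n-N$ positions, tie the first $\lfloor2(W(q)-T)\rfloor$ pairs whose two tuples have bias zero.

**Theorem 4.3.** *Let $1\le B\le n/512$. Then $N\le8(Bn^2)^{1/3}\le n$, and the following hold.*

*(a) Steps 1–3 give a face-value $\lambda^2$-equilibrium with $R\le G$.*

*(b) If at most $k$ tuples have nonzero bias and $n-2k\ge N+3\lambda^2$, then steps 1–4 give an exact face-value equilibrium with $R\le G$.*

The nonzero biases in (b) may be arbitrary real numbers of either sign, subject to the bound on $B$.

**Corollary 4.4.** *As $n\to\infty$, the least excess loss of a face-value $\varepsilon$-equilibrium is $(1+o(1))G$ in each of the following cases.*

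*(a) $B=o(n)$, $\varepsilon\ge\lambda^2$, and $G/(n^2+n^{3/2}\sqrt\varepsilon)\to\infty$.*

*(b) $\varepsilon=0$ and $G/n^2\to\infty$, and for some fixed $\gamma>0$, at most $(1/2-\gamma)n$ tuples have nonzero bias and $B\le\sqrt{\gamma n}/4$.*

**Complexity.** Sorting the biases gives $G$ in $O(n\log n)$ arithmetic operations. If we store the total bias of each block, each split updates (1) in constant time. The rest of the algorithm therefore takes $O(n)$ operations.

**Limitations.** We do not know whether exact equilibria attain $(1+o(1))G$ without a majority of equally biased tuples, or when $B\gg\sqrt n$. Our bounds also do not determine the optimum when $G=O(n^2)$.

## 5 Other Queries and Interpretations

### 5.1 Relative Rank Constraints

The $\delta$-queries of [1] are conjunctions of constraints $\tau_f-\tau_e\ge\delta$. That paper replaces them by single rankings and leaves richer languages to future work. To measure the difference, we use the comparative statements of Chakraborty and Harbaugh [4].

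**Proposition 5.1.** *Suppose $b$ takes $K$ values. Reporting only the order within each class of equally biased tuples is a $\delta$-query. This strategy gives an equilibrium with $R\le(K-1)n(n+1)/6$.*

Now promote a third of the tuples by $\Delta\le n/2$. By Corollary 3.2, every face-value equilibrium in merge queries has $R\ge(\Delta/9-2)n^2$. With $\delta$-queries, $R\le n(n+1)/6$ is attainable. At $\Delta=n/2$ the ratio is $\Omega(n)$.

The face-value assumption is therefore necessary for our lower bound. If the parties agreed to use rankings as code words for $\delta$-queries, they would obtain the smaller loss.

### 5.2 Sources That Return Lists

Now require $\beta$ to be a total order, with the same losses and the same Definition 2.1. The source then sorts the tuples by $m_q-b$ and may break ties in any way. For a two-level bias, let $\mathrm{inv}(\tau)$ count the pairs in which an unpromoted tuple precedes a promoted one. Its mean is $k(n-k)/2$.

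**Theorem 5.2.** *Let the bias be two-level with $1\le\Delta\le n$, and let the source return total orders. In every face-value equilibrium:*

*(a) The expected loss of each intent $\tau$ is at least $\Delta\,\mathrm{inv}(\tau)^2/(2n^2)-5n^2$.*

*(b) If the source's strategy is deterministic, every returned list satisfies $\mathrm{inv}(\beta)\le n^2\sqrt{10/\Delta}$, and the user's expected loss is at least*
$$\frac4n\Big(\frac{k(n-k)}2-n^2\sqrt{10/\Delta}\Big)_+^2 .$$

For fixed $k/n$ and a sufficiently large constant $\Delta$, the bound in (b) is $\Omega(n^3)$. The source wants to move its products up by only $\Delta$ positions. Yet in equilibrium it places most of them ahead of most other products, whatever the user asks.

## 6 Related Work

**Querying Biased Sources.** The framework, merge queries, and $\delta$-queries are due to Aryal, Termehchy, and Winslett [1]. They study the existence and computation of influential queries. We instead bound the loss of all face-value strategies at once.

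**Strategic Communication.** Crawford and Sobel [2] introduced the underlying game. In their scalar uniform example, a small bias already causes a loss that is linear in the bias. Chakraborty and Harbaugh [4] show that complete and partial rankings are credible in symmetric settings and are robust to small asymmetries. The equilibrium in Proposition 5.1 is their argument applied within each class. Our bounds concern large asymmetries, with category sizes that may vary with the intent. Levy and Razin [6] study limits on multidimensional communication under large conflict. Kazıklı, Gezici, and Yüksel [8] show that for many independent Gaussian coordinates the effect of a common bias can be confined to one direction. Face-value rankings do not allow this.

**Equalizing Payoffs.** The idea of withholding information until all messages are equally attractive comes from cheap talk with state-independent preferences [5, 7]. Theorem 3.1 and Proposition 4.1 together resemble the securability theorem of Lipnowski and Ravid [7]. Our user's preferences depend on her intent, and only finitely many posterior means are allowed. We must therefore derive approximate indifference in the lower bound and control the overshoot in the construction. The ties in step 4 play the role of burned money [3].

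## 7 Appendix

We use the following fact about *odd–even transposition sort* [9, Section 5.3.4]. Its rounds alternate between the position pairs $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$, and swap each pair that is strictly out of order. Any sequence of $n$ keys is sorted after $n$ rounds.

### 7.1 Proofs for Section 2

**Proof of Lemma 2.2.** Let $q$ be a merge query of $\tau'$. Then $m_q$ is the blockwise average of $\tau'$, so
$$\langle\tau',m_q\rangle=\|m_q\|^2=S-\sum_ZS(|Z|).$$
Also $2m_q(e)=|\{f:f\prec_q e\}|-|\{f:e\prec_q f\}|$, so $2\langle b,m_q\rangle=\sum_{e\prec_q f}(b_f-b_e)$. This proves (1).

Expanding $\|\tau+b-m_q\|^2$ gives (2) with $D(\tau,q)=2\langle\tau'-\tau,m_q\rangle$.

For a cut after position $t$, let $P_t$ be the set of tuples before the cut, and let $g_t$ be the increase of $m_q$ across it. Then $g_t\ge1$ and $\sum_tg_t\le n-1$. Up to a constant vector, $m_q=-\sum_tg_t\mathbf 1_{P_t}$. Hence
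$$D(\tau,q)=2\sum_tg_td_t,\qquad d_t=\sum_{e\in P_t}(\tau_e-\tau'_e).$$
Under $\tau'$, the set $P_t$ occupies the first $t$ positions. So $d_t$ is a nonnegative integer, and it is zero exactly when $P_t$ also occupies the first $t$ positions under $\tau$. This proves that $D=0$ for merge queries of $\tau$ and $D\ge2$ otherwise.

Suppose $\|\tau-\tau'\|_\infty\le s$. The positions of $P_t$ under $\tau$ are then obtained from $\{1,\dots,t\}$ by exchanging some $j\le s$ positions in $(t-s,t]$ for $j$ positions in $(t,t+s]$. Thus $d_t\le j(2s-j)\le s^2$, and $D\le2ns^2$. ∎

**Proof of Lemma 2.3.** Since $D(\tau,q)=2\|m_q\|^2-2\langle\tau,m_q\rangle$, the condition $\Phi_q=m_q$ gives $\mathbb E[D(\tau,q)\mid q]=0$. As $D\ge0$, every intent that uses $q$ has $D=0$, so $q$ is one of its merge queries. Finally, $\mathbb E\,m_q=\mathbb E\,\tau=0$, so $\mathbb E\,W(q)=\mathbb E\|m_q\|^2=S-R$. ∎

### 7.2 Proofs for Section 3

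**Proof of Theorem 3.1.** Let $w(\tau)$ be the expected value of the query submitted by $\tau$. By Lemmas 2.2 and 2.3, the expected loss of $\tau$ is $\|\tau+b\|^2-w(\tau)$.

Suppose $\|\tau-\tau'\|_\infty\le s$. Some query used by $\tau'$ has value at least $w(\tau')$, and $\tau$ may submit it. Lemma 2.2 gives
$$w(\tau')\le w(\tau)+2ns^2+\varepsilon.\tag{3}$$

Sort an arbitrary intent $\tau'$ into $\tau_0$ by odd–even transposition sort. A tuple moves at most $s$ positions in $s$ rounds. Applying (3) to groups of at most $s$ consecutive rounds gives
$$w(\tau')\le w(\tau_0)+\lceil n/s\rceil(2ns^2+\varepsilon).$$
By Lemma 2.3, $w(\tau_0)\le\mathrm{OPT}(\tau_0)$. If $\varepsilon=0$, take $s=1$. Otherwise take $s=\lceil\sqrt{\varepsilon/(2n)}\rceil\le n$. The last term is then at most
$$(2n/s)(4ns^2)=8n^2s\le\eta(\varepsilon).$$

For the final claim, fix the cut positions. As the intent varies, the coordinates of $m_q$ are permuted, so $\|m_q\|$ is constant. By the rearrangement inequality, $\tau_0$ minimizes $\langle b,m_q\rangle$. Thus:

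(∗) *For any fixed cut positions, the merge query of $\tau_0$ has the least value among all intents.*

Maximizing over cut positions gives $\mathrm{OPT}(\tau)\ge\mathrm{OPT}(\tau_0)$. ∎

**Proof of Corollary 3.2.** Adding a constant to $b$ changes none of $W$, $B$, and $G$. To bound $\mathrm{OPT}(\tau_0)$, we may therefore assume $\sum_eb_e=0$. Then
$$\|b\|^2=\frac1n\sum_{\{e,f\}}(b_e-b_f)^2\le\frac{BG}n,\qquad 2\langle b,\tau_0\rangle=-G.$$
The loss (2) is nonnegative, so
$$\mathrm{OPT}(\tau_0)\le\|\tau_0+b\|^2\le S-G+BG/n.$$
Now apply Theorem 3.1 and Lemma 2.3. ∎

### 7.3 Proofs for Section 4

We first record two consequences of (1) and a lemma about stopping.

**(P)** Splitting the first or last tuple off a block of size $L$ raises $W$ by at most $L(L-1)/4+(L-1)B<\sigma(L)$.

**(F)** Splitting a block of size $L\ge\lambda$ into singletons raises $W$ by at least $\sigma(2L)$.

To see (F), note that the pairwise bias differences in the block sum to at most $BL^2/4$ in absolute value. The increase is therefore at least $S(L)-BL^2/4$. This is at least $\sigma(2L)$ exactly when $L(L-3B-12)\ge24B+1$, which holds because the left side is at least $9L\ge27B+189$.

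**Lemma 7.1.** *Suppose a deterministic procedure starts with the merge query of $\tau$ at fixed cut positions, adds cuts, and stops. Suppose each decision depends only on the queries formed so far. Then the posterior after each output $q$ is uniform over all intents of which $q$ is a merge query. In particular, $\Phi_q=m_q$.*

*Proof.* Let $q$ be the output on $\tau$, and suppose $q$ is also a merge query of $\tau'$. Every earlier query in the run on $\tau$ is a coarsening of $q$. It is therefore also the merge query of $\tau'$ at the same cut positions. By induction the two runs coincide. So the intents that submit $q$ are exactly those of which it is a merge query. ∎

**Proof of Proposition 4.1.** By (1), splitting a block of equally biased tuples increases $W$. At most one block of a merge query of $\tau_0$ contains both bias values. Hence an optimal one has at most one nonsingleton block, and the algorithm is well defined.

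By (∗), the value reaches $\mathrm{OPT}(\tau_0)$ no later than the last cut. It starts at $0\le\mathrm{OPT}(\tau_0)$. By (P), the output exceeds $\mathrm{OPT}(\tau_0)$ by less than $\sigma(n)\le2n^2$. Lemma 7.1 shows that the face-value response is optimal for the source, and (2) bounds the user's gain from any deviation. ∎

**Proof of Theorem 4.3.** *The blocks fit.* If $h=0$, then $N=\lambda\le25B\le8(Bn^2)^{1/3}$. If $h\ge1$, then
$$L_{h-1}^3/16\le S(L_{h-1})\le2G\le Bn^2/2,$$
so $N<4L_{h-1}\le8(Bn^2)^{1/3}$. This is at most $n$ because $B\le n/512$.

*The target is reached.* Call the loop on $Z_i$ stage $i$. We claim that at the start of each stage $i$:

1. $W(q)<T$;
2. splitting $Z_i,\dots,Z_0$ into singletons would give a value of at least $T$.

At stage $h$, formula (1) gives $W(q)\le S-S(L_h)+G<T$. The query with no ties has value at least $S-G=T$. So both claims hold.

Suppose they hold at stage $i\ge1$. The loop condition and (P) preserve claim 1. If the stage splits $Z_i$ completely, claim 2 carries over directly. Otherwise the stage ends with $W(q)\ge T-\sigma(L_i)$. By (F), splitting $Z_{i-1}$ completely adds at least $\sigma(2L_{i-1})=\sigma(L_i)$, and splitting the later blocks adds a nonnegative amount. So claim 2 again carries over.

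By claim 2, stage 0 ends with $W(q)\ge T$. By claim 1 and (P),
$$T\le W(q)<T+\sigma(\lambda),\qquad\text{where }\sigma(\lambda)\le\tfrac7{12}\lambda^2.\tag{4}$$

*Part (a).* Lemma 7.1 gives $\Phi_q=m_q$. By (2) and (4), no deviation gains more than $\lambda^2$. By Lemma 2.3, $R=S-\mathbb E\,W(q)\le S-T=G$.

*Part (b).* The number of pairs available in step 4 is at least
$$\frac{n-N-1}2-k\ \ge\ \frac{3\lambda^2-1}2\ \ge\ 2\sigma(\lambda),$$
which suffices by (4). By (1), each tie lowers the value by exactly $S(2)=1/2$. Every output therefore has value in $[T,T+1/2)$.

Let $q^-$ and $q$ be the queries formed on $\tau$ before and after step 4. Suppose $q$ is a merge query of $\tau'$. Swapping some of the newly tied pairs turns $\tau'$ into an intent $\tau''$ of which $q^-$ is a merge query. By Lemma 7.1, steps 1–3 output $q^-$ on $\tau''$, so step 4 outputs $q$.

The cut positions chosen by the algorithm depend only on the sequence of biases along the intent. This sequence is the same for $\tau'$ and $\tau''$. Hence the output on $\tau'$ is also $q$.

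It follows that $\Phi_q=m_q$ and that each intent has exactly one merge query among the used queries. By (2), switching to another used query gains less than $1/2$ in value and costs at least $2$ in $D$. The strategies thus form an exact equilibrium, and again $R\le S-T=G$. ∎

**Proof of Corollary 4.4.** In both cases $G/n^2\to\infty$ and $B=o(n)$, so $1\le B\le n/512$ for large $n$. In case (a), $G=o(n^3)$ forces $\varepsilon\le n^3$ for large $n$. In case (b),
$$N+3\lambda^2\le\tfrac{27}{16}\gamma n+O(n^{5/6})\le2\gamma n$$
for large $n$, so Theorem 4.3(b) applies. In both cases $\eta(\varepsilon)=o(G)$. Combine Theorem 4.3 with Corollary 3.2. ∎

### 7.4 Proofs for Section 5

**Proof of Proposition 5.1.** The query is the conjunction of $\tau_f-\tau_e\ge1$ over consecutive members $e,f$ of each class. In a class of size $k$, the $j$-th member has posterior mean rank $j(n+1)/(k+1)$ before centering.

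The responses to different queries differ only by permuting coordinates within classes. By the rearrangement inequality, reporting the true orders is optimal. Summing over the class sizes $k$,
$$R=S-\sum_{\text{classes}}\Big(\frac{n+1}{k+1}\Big)^2S(k)=\sum_{\text{classes}}\frac{k(n+1)(n-k)}{6(k+1)}\le\frac{(K-1)n(n+1)}6.\qquad∎$$

**Proof of Theorem 5.2.** Let $V(\tau)$ be the equilibrium loss of $\tau$. Let $q$ be a query that $\tau$ uses, and let $\beta$ be the possibly random response. The proof of Lemma 2.3 shows, from $\Phi_q=m_q$ alone, that $q$ is a merge query of $\tau$.

Obtain $\tau'$ from $\tau$ by swapping $p$ disjoint pairs $(f,e)$, where an unpromoted $f$ immediately precedes a promoted $e$. Since $\tau'$ may submit $q$ and $\|\tau'\|=\|\tau\|$,
$$V(\tau')\le V(\tau)+2\,\mathbb E\sum_{(f,e)}(\beta_e-\beta_f).\tag{5}$$

Cover the range of ranks by at most $n/\Delta+1\le2n/\Delta$ consecutive half-open *bands* of length $\Delta$. Call a pair *inner* if $m_q(e)$ and $m_q(f)$ lie in the same band, and *outer* otherwise.

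*Outer pairs.* Since $m_q$ is nondecreasing along $\tau$, there are at most $n/\Delta$ outer pairs. Each lies across a different cut. The source places $e$ before all tuples of later blocks, and $f$ after all tuples of earlier blocks. So $\beta_e-\beta_f$ is less than the total size of the two blocks at that cut. Outer pairs therefore contribute at most $2n$ to the sum in (5).

*Inner pairs.* Within one band, the source places every promoted tuple before every unpromoted one. If band $j$ contains $p_j$ inner pairs, their $2p_j$ positions are distinct integers, so they contribute at most $-p_j^2$. By Cauchy–Schwarz and $p\le\sum_jp_j+n/\Delta$,
$$\sum_jp_j^2\ \ge\ \frac\Delta{2n}\Big(\sum_jp_j\Big)^2\ \ge\ \frac\Delta{2n}\Big(\frac{p^2}2-\frac{n^2}{\Delta^2}\Big)\ \ge\ \frac{\Delta p^2}{4n}-\frac n2.$$

Substituting both bounds in (5) gives
$$V(\tau')\le V(\tau)+5n-\frac{\Delta p^2}{2n}.$$

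Now sort $\tau$ by nonincreasing bias, using $n$ rounds of odd–even transposition sort. The numbers of swaps in the rounds sum to $\mathrm{inv}(\tau)$, so their squares sum to at least $\mathrm{inv}(\tau)^2/n$. Add the $n$ inequalities and use $V\ge0$ at the final intent. This proves (a).

For (b), let $\beta$ be the response to a used query. The intent equal to $\beta$ can submit that query and lose nothing. Hence $V(\beta)=0$, and (a) gives $\mathrm{inv}(\beta)\le n^2\sqrt{10/\Delta}$.

The coordinates of $\tau-\beta$ sum to $\mathrm{inv}(\tau)-\mathrm{inv}(\beta)$ over the promoted tuples, and to the negative of this over the others. By Cauchy–Schwarz,
$$\|\tau-\beta\|^2\ge\frac4n\big(\mathrm{inv}(\tau)-\mathrm{inv}(\beta)\big)^2.$$
Taking expectations and applying Jensen's inequality proves (b). ∎
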